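# ON THE CONVERGENCE OF THE PROJECTED NEWTON METHOD FOR A CONCAVE FUNCTION UNDER NON-DEGENERATE LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**1.** Newton's direction for maximizing a function $f$ is

$$\Delta(x)=F(x)^{-1}g(x),\qquad g=\nabla f,\quad F=-\nabla^2 f .$$

Žáčková (Dupačová) [5] used this direction in Rosen's projection method [4] to maximize $f$ on a bounded non-degenerate polyhedron in $E_m$, with $F$ positive definite. Her main theorem [5, Theorem 2] says that the iterates converge to the solution if $m\le 3$. The difficulty is zigzagging, that is, an infinite run of ever shorter steps, each of which leaves one hyperplane and is stopped by another. She excludes it by showing that such a run has a limit and then distinguishing five configurations of faces at that limit.

For Rosen's original method, which uses the Euclidean metric, Du and Zhang proved convergence in every dimension. They first restricted the threshold that decides when a constraint is released [2], and later removed the restriction [3]; see also the treatment by "slope lemmas" in [1]. The slope argument sums the step lengths to show that a zigzagging sequence converges. It then compares the slopes along the infinite tail of the path with the slope of the chord to the limit.

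We prove Žáčková's theorem, under her other assumptions and for every $m$, by comparing only two consecutive iterates. The estimate already needed to show that the search direction is non-zero holds strictly, and it holds for *every* set of active constraints that omits the released one (Lemma 1). Applied to the next active set, it excludes zigzagging. No convergence of the zigzagging sequence, estimate along its tail, or classification of faces is needed. The argument does use the threshold prescribed in [5], so it does not cover the arbitrary thresholds of [3].

The non-strict form of Lemma 1 for $J=I\setminus\{q\}$ and the estimate of the gain per step are in [5], which follows [4]. The count of active constraints in Section 4 is also from [5]. The account of the proofs in [1–3] is from memory, as their full texts were not available to me. In particular, I cannot exclude that [2] contains an estimate related to Lemma 1. No result of [1–5] is assumed below.

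Section 2 contains two lemmas, Section 3 the algorithm, and Section 4 the convergence proof. Section 5 treats two computational variants.

**2.** We make the following assumptions.

(A) The set $\mathscr X=\{x\in E_m: a_i^Tx\ge b_i,\ i=1,\dots,k\}$ is nonempty and bounded.

(B) The function $f$ is of class $C^2$ near $\mathscr X$, and $F(x)$ is positive definite on $\mathscr X$.

(C) For each $x\in\mathscr X$, the vectors $a_i$ with $i\in I(x)=\{i:a_i^Tx=b_i\}$ are linearly independent.

Condition (C) is the non-degeneracy assumed in [5, Sect. 3]. By (A) and (B), $f$ has a unique maximum point $x^*$ on $\mathscr X$. Fix $0<\alpha\le\gamma$ such that all eigenvalues of $F(x)$, $x\in\mathscr X$, lie in $[\alpha,\gamma]$. For $x,y\in\mathscr X$, Taylor's formula gives

$$g(x)^T(y-x)-\tfrac12\gamma\|y-x\|^2\le f(y)-f(x)\le g(x)^T(y-x). \tag{1}$$

Put $(u,v)_x=u^TF(x)v$, with norm $\|\cdot\|_x$. Let $n_i=n_i(x)$ be the positive multiple of $F(x)^{-1}a_i$ with $\|n_i\|_x=1$. Then $(\Delta(x),u)_x=g(x)^Tu$, and $(n_i,u)_x$ has the sign of $a_i^Tu$.

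If the vectors $a_i$, $i\in I$, are independent, there is a unique decomposition

$$\Delta(x)=d_I(x)+\sum_{i\in I}r_{I,i}(x)\,n_i,\qquad (d_I(x),n_i)_x=0\quad(i\in I). \tag{2}$$

Here $d_I$ is the projected Newton direction, and $d_\emptyset=\Delta$. Note that $(\Delta,d_I)_x=\|d_I\|_x^2$. For fixed $I$, the functions $r_{I,i}$ and $d_I$ are continuous on $\mathscr X$, because the $r_{I,i}$ solve a linear system with continuous data and a nonsingular Gram matrix.

Let $G(x)$ be the matrix with entries $(n_i,n_j)_x$, $i,j\in I(x)$. As in [5], take any $\eta>0$ with $\|G(x)^{-1}\|\le\eta$ on the boundary of $\mathscr X$, and set

$$c=\tfrac12\eta^{-1/2}.$$

Such an $\eta$ exists because $\mathscr X$ is compact and there are finitely many active sets. We use only that the diagonal entries of $G(x)^{-1}$ are at most $\eta$.

**Lemma 1.** *Let $x\in\mathscr X$, let $I,J\subset I(x)$ and let $q\in I\setminus J$. If $r=r_{I,q}(x)>0$ and $\|d_I(x)\|_x\le cr$, then $\|d_J(x)\|_x>cr$.*

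Proof. Write $G(x)^{-1}=(h_{ij})$ and put $v=\sum_{i\in I(x)}h_{iq}n_i$. Then $(v,n_q)_x=1$, and $(v,n_i)_x=0$ for all other $i\in I(x)$. Hence

$$\|v\|_x^2=h_{qq}\le\eta,\qquad \|v-n_q\|_x^2=h_{qq}-1<\eta .$$

Take the inner product of $v$ with (2), written first for $J$ and then for $I$. Since $(d_I,n_q)_x=0$, the Cauchy–Schwarz inequality gives

$$\eta^{1/2}\|d_J\|_x\ \ge\ (d_J,v)_x=(\Delta,v)_x=r+(d_I,v-n_q)_x\ >\ r-cr\,\eta^{1/2}=\tfrac12 r. \qquad\blacksquare$$

For $x\in\mathscr X$ and $I=I(x)$, let $\sigma(x)$ be the largest of the numbers $\|d_I(x)\|_x$ and $c\,r_{I,i}(x)$, $i\in I$.

**Lemma 2.** *There is a constant $K$ such that $f(x^*)-f(x)\le K\sigma(x)$ for all $x\in\mathscr X$.*

Proof. Put $u=x^*-x$. For $i\in I(x)$ we have $0\le(n_i,u)_x\le\|u\|_x$. By (1) and (2),

$$f(x^*)-f(x)\le(\Delta,u)_x\le(1+m/c)\,\sigma(x)\,\|u\|_x ,$$

and $\|u\|_x\le\gamma^{1/2}\operatorname{diam}\mathscr X$. $\blacksquare$

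**3.** We now state the algorithm of [5, Sect. 3] in this notation. Start from any $x_0\in\mathscr X$. Given $x_n$, write $I=I_n=I(x_n)$ and $\sigma_n=\sigma(x_n)$. All quantities in (2) are evaluated at $x_n$, and the subscript $n$ on a norm or inner product stands for $x_n$.

a) If $\sigma_n=0$, stop. Then $x_n=x^*$ by Lemma 2.

b) If $\sigma_n>0$ and $c\,r_{I,i}<\sigma_n$ for all $i\in I$, put $w_n=d_I$. Then $\|w_n\|_n=\sigma_n$, and $a_i^Tw_n=0$ for $i\in I$.

c) Otherwise $\sigma_n=c\,r_{I,q}>0$ for some $q=q_n\in I$. Release this constraint (ties are broken arbitrarily) and put $w_n=d_{I\setminus\{q\}}$. Then $a_i^Tw_n=0$ for $i\in I\setminus\{q\}$. Lemma 1 gives $\|w_n\|_n>\sigma_n\ge\|d_I\|_n$, so by (2)

$$r_{I,q}\,(n_q,w_n)_n=\|w_n\|_n^2-(d_I,w_n)_n>0 .$$

Thus $a_q^Tw_n>0$.

In cases b) and c), put $s_n=\|w_n\|_n\ge\sigma_n$ and $z_n=w_n/s_n$. Since $a_i^Tz_n\ge0$ for all $i\in I_n$ and $\mathscr X$ is bounded, the number $\tau_n^{(M)}=\max\{\tau:x_n+\tau z_n\in\mathscr X\}$ is positive and finite. The next iterate is

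$$x_{n+1}=x_n+\tau_nz_n,\qquad \tau_n=\min\Big(\tau_n^{(M)},\ \frac{s_n}{\gamma\|z_n\|^2}\Big). \tag{3}$$

This is the step given by formulas (11) and (13) of [5]. We have $g(x_n)^Tz_n=s_n$ and $\|z_n\|^2\le1/\alpha$, so (1) and (3) yield

$$f(x_{n+1})-f(x_n)\ge\tfrac12\tau_n\sigma_n, \tag{4}$$

$$\tau_n=\tau_n^{(M)}\quad\text{or}\quad\tau_n\ge\alpha\sigma_n/\gamma. \tag{5}$$

A step b) keeps all constraints of $I_n$ active, while a step c) loses exactly one, namely $q_n$. If $\tau_n=\tau_n^{(M)}$, then some constraint outside $I_n$ becomes active.

**4.** We can now prove convergence.

**Theorem.** *Assume* (A), (B), (C), *with $m$ arbitrary. For every $x_0\in\mathscr X$, the sequence of Section 3 either terminates at $x^*$ or converges to $x^*$.*

Proof. By a), we may assume that the sequence is infinite. It suffices to show that $\inf_n\sigma_n=0$. Indeed, $f(x_n)$ increases, so Lemma 2 then gives $f(x_n)\to f(x^*)$. Hence $x^*$ is the only accumulation point of $\{x_n\}$ in the compact set $\mathscr X$.

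Suppose that $\inf_n\sigma_n>0$. Since $f$ is bounded on $\mathscr X$, (4) gives $\tau_n\to0$, and so $x_{n+1}-x_n\to0$. By (5), $\tau_n=\tau_n^{(M)}$ for all large $n$. From then on a step b) increases $|I_n|$, and a step c) does not decrease it. As $|I_n|\le m$, all but finitely many steps are of type c).

Let $\bar\sigma=\limsup_n\sigma_n>0$. Choose a subsequence of steps c) along which $\sigma_n\to\bar\sigma$, the points $x_n$ tend to some $x\in\mathscr X$, and $(I_n,I_{n+1},q_n)$ is a fixed triple $(I,J,q)$. Along it $x_{n+1}\to x$ as well, so $I,J\subset I(x)$. Moreover, $q\in I\setminus J$. Passing to the limit in $\|d_I(x_n)\|_n\le c\,r_{I,q}(x_n)=\sigma_n$, we get

$$\|d_I(x)\|_x\le c\,r_{I,q}(x)=\bar\sigma .$$

Thus Lemma 1 applies at $x$, and along the subsequence

$$\sigma_{n+1}\ \ge\ \|d_J(x_{n+1})\|_{n+1}\ \longrightarrow\ \|d_J(x)\|_x\ >\ \bar\sigma .$$

This contradicts the definition of $\bar\sigma$. $\blacksquare$

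**5.** Two computational variants are proposed in [5, Sect. 5], where their convergence is asserted without proof. The argument above covers both, the second under a uniform choice of $\eta$.

In the first, the step length is the number $\tau_n'$ that maximizes $f(x_n+\tau z_n)$ on $[0,\tau_n^{(M)}]$. Keep the notation $\tau_n$ for the number in (3). Then (4) and (5) still hold. For $0\le\tau<\tau_n$, the derivative of $f(x_n+\tau z_n)$ is at least $s_n-\gamma\tau\|z_n\|^2>0$, so $\tau_n\le\tau_n'\le\tau_n^{(M)}$. The two step lengths therefore coincide whenever $\tau_n=\tau_n^{(M)}$. If $\inf_n\sigma_n>0$, this happens for all large $n$, and the same contradiction follows.

In the second, the matrix $F$ is recomputed only every $\nu$ steps. Step $n$ then uses $g(x_n)$ together with $F(y_n)$, where $y_n=x_l$ for some $l$ with $n-\nu<l\le n$. Choose $\eta$ to bound the inverse Gram matrices of all active sets in all the metrics $F(y)$, $y\in\mathscr X$, which is again possible by compactness. Lemmas 1 and 2 and the statements of Section 3 then hold with the same proofs. The quantities in (2) are jointly continuous in the two points at which $g$ and $F$ are evaluated. Since $x_{n+1}-x_n\to0$ implies $y_n-x_n\to0$, the limits taken in Section 4 are unchanged, and the theorem holds for this variant too.

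## Summary

Let $f$ be a $C^2$ function with negative definite Hessian on a bounded non-degenerate polyhedron. Žáčková proved that her projected Newton method converges to the maximum point of $f$ in dimension at most three. We give a short self-contained proof, valid in every dimension, for the same algorithm with the same threshold for releasing a constraint. A single inequality shows that the search direction is feasible and, applied to two consecutive active sets, excludes zigzagging.
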